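# The Double Descent Peak Survives Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove distribution-independent lower bounds showing that label noise causes a double descent peak in nonlinear models. Our main result concerns deep ReLU networks in which all layers are trained. Let the readout have $p$ weights, and let the $L$ hidden layers have $U$ units and $q$ trainable weights. Suppose that $qL\log(nU)=o(n)$ for $n$ samples, as for convolutional networks with a dense readout on large images. With high probability, every fully fitted network then has excess risk at least $(1-o(1))\sigma^2\min\{n,p\}/|n-p|$ if $p/n\to\gamma\ne1$, and at least of order $\sigma^2n/(qL\log(nU))$ if $p=n$. We assume nothing about the input distribution, the target function, the size of the weights or the training algorithm. The first bound is sharp, and the second is sharp up to the factor $L\log(nU)$.

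Our second result applies to an arbitrary, possibly nonconvex, hypothesis class. If its training error grows fast enough past the interpolation threshold, then every interpolant has diverging test error. In this generality the peak is logarithmic, and we determine the optimal constant.

## 1 Introduction

The test error of many models peaks where they first become able to fit their training data (Belkin et al., 2019; Spigler et al., 2019). Much of the interest in this phenomenon comes from its occurrence in trained deep networks, including convolutional ones (Nakkiran et al., 2021). Its precise theory, however, mostly concerns linear regression on Gaussian-like or random features (Hastie et al., 2022; Mei & Montanari, 2022).

Holzmüller (2021) showed that the peak does not depend on such distributional assumptions. For every feature map of dimension $p$ with almost surely full-rank feature matrices, ridgeless regression has expected excess risk at least
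$$\sigma^2\,\frac{\min\{n,p\}}{|n-p|+1},\tag{1}$$
where the case $p\le n$ is adapted from Mourtada (2022). This leaves open whether a network can avoid the peak by learning its features. Three obstacles prevent one from applying (1):

1. The feature map must be independent of the data. After training, the feature vectors are no longer independent of each other or of the noise.
2. The bound holds in expectation. It does not exclude that an algorithm finds an exceptional feature map that suits the sample at hand.
3. The full-rank assumption fails for ReLU features, even before training.

Our main contributions are the following.

- In Section 4, we prove a lower bound that holds simultaneously for all weights of a deep network. When the readout holds most of the parameters, it recovers (1) asymptotically, with the same constant, for every training algorithm. It also covers approximate fits and rank-deficient features.
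- In Section 5, we drop all structural assumptions on the model. For any hypothesis class, a lower bound on the training error shortly after the interpolation threshold implies a lower bound on the test error at the threshold. As an application, the networks of Section 4 are wrong at almost all test inputs near the peak.
- In Section 6, we show that the constants in both results are optimal. We also give a ReLU network with no peak, so parameter counting alone does not suffice for nonlinear models.

For fixed features, Muthukumar et al. (2020) bound the error of all interpolants under subgaussian or boundedness assumptions. Ghosh & Belkin (2023) prove a distribution-independent trade-off between training and test error in expectation. Their general bound has no peak, and they obtain one by assuming a Marchenko–Pastur spectrum. We use their idea of comparing with an auxiliary ridge problem on whitened features.

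For nonlinear models, Singh et al. (2022) derive a peak from influence functions, under assumptions on the Hessian and Jacobian of the network. Kim (2027) analyzes convex losses with the replica method and studies networks experimentally. Bubeck & Sellke (2021) prove a bound for all networks that fit noise, but it concerns the Lipschitz constant and requires isoperimetric inputs. We know of no earlier distribution-independent proof of a diverging peak for deep networks with trained features.

Proofs of the lower bounds are in the appendix.

## 2 Basic Setting and Notation

The samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ are i.i.d. copies of $(x,y)$, with $\mathbb Ey^2<\infty$. Let $f^*(x)=\mathbb E(y|x)$ and $\varepsilon_i=y_i-f^*(x_i)$. The excess risk and the training loss of a function $f$ are
$$\mathcal E(f)=\mathbb E_x(f(x)-f^*(x))^2\in[0,\infty],\qquad \mathrm{RSS}_n(f)=\sum_{i=1}^n(y_i-f(x_i))^2 .$$
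We write $\boldsymbol y$, $\boldsymbol\varepsilon$ and $f(X)$ for the vectors of labels, noise terms and values of $f$ on the sample. Until Section 5, the only further assumption on the data is:

**(NOI)** Almost surely, $\operatorname{Var}(y|x)\ge\sigma^2>0$ and $\mathbb E\big[\exp\big((y-f^*(x))^2/(K\sigma)^2\big)\,\big|\,x\big]\le2$.

This includes Gaussian noise and randomly flipped binary labels. The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences.

Function classes are assumed to be jointly Borel measurable in the input and in a parameter from a Polish space. Events that quantify over a class are then measurable after completion.

## 3 Regression With Trained Features

We consider models
$$f_{\omega,\beta}(x)=\beta^\top\phi_\omega(x),\qquad \omega\in\mathbb R^q,\quad\beta\in\mathbb R^p,$$
where $q\ge1$ and both $\omega$ and $\beta$ may depend on the data in any way. The feature map is a network in the following sense.

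**(NET)** There are $U$ units, arranged in $L$ nonempty layers. Each unit applies a fixed ReLU, leaky ReLU or identity activation to an affine combination of the input and of units in earlier layers. Each weight and bias is either a constant or a coordinate of $\omega$. The entries of $\phi_\omega$ are the outputs of $p$ distinct units.

This allows weight sharing, skip connections, average pooling and frozen weights. Max pooling can be expressed through additional ReLU layers.

Let $r(\omega)$ be the rank of the $n\times p$ matrix with rows $\phi_\omega(x_i)^\top$, and let
$$\mathrm{GAP}(\omega,\beta)=\mathrm{RSS}_n(f_{\omega,\beta})-\min_{\beta'}\mathrm{RSS}_n(f_{\omega,\beta'}).$$
The gap vanishes whenever the gradient of the training loss with respect to $\beta$ vanishes. In particular, it vanishes at every local minimum.

We call a network **fully fitted** if at least one of the following holds:

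- $p\ge n$ and the network interpolates the data;
- $\mathrm{GAP}(\omega,\beta)=0$ and $r(\omega)=\min\{n,p\}$.

The estimator in (1) is fully fitted.

**Example 1 (Convolutional networks).** Take $L$ convolutional layers with $3\times3$ filters and $b$ channels, acting on $s\times s$ images with $b$ channels, followed by a dense readout. Then $p=bs^2$, $U=Lp$ and $q\le10Lb^2$. If $n$ is proportional to $p$, we have $qL\log(nU)=o(n)$ as soon as $L^2b\log(Lp)=o(s^2)$. Thus depth and width may grow with the resolution.

If the activation is leaky ReLU and $x$ has a density, then identity filters give features with a density. In this case, fully fitted networks exist almost surely for every $n$.

## 4 A Lower Bound for Trained Networks

**Theorem 2 (Main result).** *Let $n,p\ge2$, and assume (NOI) and (NET). Fix $\delta\in(0,1)$ and $1\le u\le\min\{n,p\}-1$, and set*
$$\lambda=\frac{(n-u)(p-u)}{u},\qquad h=qL\log(nU)+\log(1/\delta).$$
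*With probability at least $1-\delta$, the following hold simultaneously for all $\omega\in\mathbb R^q$ and $\beta\in\mathbb R^p$:*
$$\mathrm{RSS}_n(f_{\omega,\beta})+\lambda\,\mathcal E(f_{\omega,\beta})\ \ge\ \sigma^2\Big(n-u-C\sqrt{(n-u)h}\Big),\tag{I}$$
$$\mathrm{GAP}(\omega,\beta)+\lambda\,\mathcal E(f_{\omega,\beta})\ \ge\ \sigma^2\Big(r(\omega)-u-C\sqrt{(n-u)h}\Big).\tag{II}$$

The numbers $u$ and $\lambda$ belong to the analysis and are not used in training. Choosing them suitably gives the peak.

**Corollary 3 (The peak).** *Assume (NOI) and (NET), and define $h$ as above. Each of the following holds with probability at least $1-\delta$.*

*(a) Fix $\eta\in(0,1)$, and suppose that $s:=\eta(n-p)_++C\eta^{-3}h$ is at most $\min\{n,p\}-1$. Then every fully fitted network $f$ satisfies*
$$\mathcal E(f)\ \ge\ (1-\eta)\,\sigma^2\,\frac{\min\{n,p\}-s}{|n-p|+s}.$$

*(b) Fix $k$ with $\max\{|n-p|,h\}\le k\le cn$. Then*
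$$\mathcal E(f)\ \ge\ c\,\sigma^2\,\frac nk$$
*for every network with $\mathrm{RSS}_n(f)\le\sigma^2k$. The same holds for every network with $\mathrm{GAP}(\omega,\beta)\le\sigma^2k$ and $r(\omega)\ge n-k$.*

If $p/n\to\gamma\in(0,\infty)$ and $h=o(n)$, part (a) gives the limiting lower bound
$$\sigma^2\,\frac{\min\{1,\gamma\}}{|1-\gamma|},$$
which is the limit of (1). Training the hidden layers therefore cannot lower this curve at any aspect ratio. This holds even for an algorithm that knows the data distribution and has unlimited computing power. By part (b), the risk at $\gamma=1$ still diverges if the mean training error is merely $o(1)$. It also diverges at every local minimum whose features have rank $n-o(n)$.

**Remark 4.** Inequality (I) also covers a constant training error. Let $p=n$, $h=o(n)$ and $\mathrm{RSS}_n(f)\le\rho\,n\sigma^2$ for a fixed $\rho\in(0,1)$. The choice $u=n(1-\rho)/(1+\rho)$ gives
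$$\mathcal E(f)\ge\sigma^2\Big(\frac{(1-\rho)^2}{4\rho}-o(1)\Big).$$
This is the exact value found by Ghosh & Belkin (2023) for fixed features with a Marchenko–Pastur spectrum.

The proof of Theorem 2 rests on an exponential tail bound for the degrees of freedom of a whitened design, valid for every distribution (Lemma B.1). Making this bound uniform in $\omega$ requires care, because the weights are unbounded and the feature covariance can be arbitrarily ill-conditioned. We enlarge the sample by ghost inputs and cover the orthogonal projections onto the feature spaces. Their entries are bounded and piecewise rational in $\omega$, whatever the conditioning.

For other architectures, the parameter count can be replaced by the information that the features carry about the sample.

**Proposition 5 (Arbitrary feature maps).** *Assume (NOI), and let $(\phi_\omega)$ be any family of $\mathbb R^p$-valued feature maps with $\mathbb E\|\phi_\omega(x)\|^2<\infty$. Let an algorithm output $\hat f=f_{\hat\omega,\hat\beta}$, and let $\mathcal I$ be the mutual information between $\hat\omega$ and the sample. For $u,\lambda$ as in Theorem 2,*
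$$\mathbb E\big[\mathrm{RSS}_n(\hat f)+\lambda\,\mathcal E(\hat f)\big]\ \ge\ \sigma^2\Big(n-u-C\sqrt{(n-u)(\mathcal I+1)}\Big).$$
*In particular, if $p=n$, $\hat f$ interpolates, and $\mathbb E\,\mathcal E(\hat f)\le R\sigma^2$ with $R\ge1$, then $\mathcal I+1\ge cn/R$.*

## 5 Which Other Models Have a Peak?

Now let $\mathcal F$ be any nonempty class of real functions. It need not be convex, have a linear layer, or have finitely many parameters. We replace (NET) by a condition on its training error and strengthen the noise assumption.

**(GAU)** The noise $y-f^*(x)$ is $\mathcal N(0,\sigma^2)$-distributed and independent of $x$.

**(LIF)** For some integer $k\ge1$ and some $\ell,a>0$, the training loss has lifted off after $k$ further samples:
$$P\Big(\inf_{f\in\mathcal F}\mathrm{RSS}_{n+k}(f)\le\sigma^2\ell\Big)\le e^{-ak}.$$

For a linear model of dimension $n$, the infimum is stochastically at least $\sigma^2\chi^2_k$, so (LIF) holds with $\ell=k/2$ and $a=1/16$. For any class, the square root of the infimum is 1-Lipschitz in the labels. Suppose that the median of the infimum given the inputs is almost surely at least $4\sigma^2\ell$. Gaussian concentration then gives (LIF) with $a=\ell/(2k)$.

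**Theorem 6 (Arbitrary hypothesis classes).** *Assume (GAU) and (LIF). With probability at least $1-2e^{-ak/4}$, every $f\in\mathcal F$ with $\mathrm{RSS}_n(f)\le\sigma^2\ell/4$ satisfies*
$$P_x\Big((f(x)-f^*(x))^2>2\sigma^2\log\frac{n\ell}{64k^2}\Big)\ \ge\ 1-e^{-a/8}.$$
*In particular,*
$$\mathcal E(f)\ \ge\ 2\sigma^2\big(1-e^{-a/8}\big)\log\frac{n\ell}{64k^2}.$$

Thus the test error at sample size $n$ diverges if (LIF) holds with $\ell\gg k^2/n$, with $a$ bounded away from zero, and with $ak\to\infty$. This links the peak to the interpolation threshold without counting parameters.

The proof runs in the opposite direction. If a function predicts new inputs with moderate error, then adding one more sample cannot raise the optimal training loss quickly. A one-dimensional Sobolev inequality in the new label makes this precise, and symmetry among the samples supplies the factor $n$.

A large mean squared error could in principle be caused by rare inputs. Theorem 6 shows that this is not the explanation for the networks of Section 3.

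**Corollary 7 (Errors at almost all inputs).** *Assume (GAU) and (NET). Define $h$ as in Theorem 2, and let $k=\lceil2(p+1-n)_++h\rceil$. For each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, such that with probability at least $1-\delta$ every interpolating network satisfies*
$$P_x\Big((f(x)-f^*(x))^2>2\sigma^2\log\frac{c_\alpha n}{k}\Big)\ge1-\alpha .$$

## 6 Quality of the Lower Bounds

In this section, the inputs are standard Gaussian, $f^*=0$, and (GAU) holds with $\sigma=1$.

**Example 8 (Sharpness of Corollary 3).** For identity features and $|n-p|\ge2$, minimum-norm least squares has expected excess risk
$$\frac{\min\{n,p\}}{|n-p|-1}$$
(Breiman & Freedman, 1983; Belkin et al., 2020). Hence the limiting constant in part (a) is optimal.

Next let $p=n$, $q\ge2$ and $d=p+q$. Let the features be the first $p-1$ coordinates of $x$, together with $x^{(p)}+\sum_{j=1}^q\omega_jx^{(p+j)}$. This model contains every linear function whose $p$-th coefficient is nonzero. It therefore almost surely contains the minimum-norm linear interpolant, whose expected excess risk is $n/(q-1)$. So the height $n/h$ in part (b) is optimal up to the factor $L\log(nU)$.

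For the next two examples, let $d=n$ and $T=1+\sqrt{2\log(n+1)}$, and consider the class of functions $\psi(\omega^\top x)$ with $\psi(t)=t$ for $|t|\le T$. With probability $1-o(1)$, the first $n+1$ labels lie in $[-(T-1),T-1]$. On this event, $\hat\omega=X^{-1}\boldsymbol y$ interpolates the first $n$ samples, where $X$ is their input matrix.

**Example 9 (Sharpness of Theorem 6).** Let $\psi$ clip its argument to $[-T,T]$. On the event above, a function with $\mathrm{RSS}_{n+1}<1$ is not clipped at any sample. Its loss is then at least the linear least squares residual, which is $\chi_1^2$-distributed. So (LIF) holds with $k=1$, $\ell=1/\log n$ and $a\to\infty$.

Theorem 6 now gives $\mathcal E(f)\ge(2-o(1))\log n$ for all interpolants, with probability $1-o(1)$. On the other hand, every function in the class has $\mathcal E(f)\le T^2=(2+o(1))\log n$. Hence neither the logarithm nor the constant $2$ can be improved.

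**Example 10 (A network without a peak).** Let $\psi(t)=\operatorname{sgn}(t)(2T-|t|)_+$ for $|t|>T$. This function is a combination of four ReLUs, so the model satisfies (NET) with $q=n$ and $p=1$.

By rotational invariance, $\|\hat\omega\|^2$ is distributed as $\chi^2_n/\chi^2_1$ with independent numerator and denominator. Thus $\|\hat\omega\|\ge n^{1/3}$ with probability $1-o(1)$. The interpolant then has excess risk at most
$$T^2\,P_x(|\hat\omega^\top x|\le2T)\le 2T^3/\|\hat\omega\|\longrightarrow0,$$
although the network has only $n+1$ trainable parameters.

Example 10 shows that the condition $h=o(n)$ cannot simply be dropped. Theorem 2 gives no diverging bound when $q$ is of order $n$ or larger, as is typical for fully connected networks. For those, Proposition 5 and Theorem 6 give sufficient conditions for a peak, which we have not verified for standard training procedures.

## A Overview

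Appendix B contains three lemmas. Appendices C and D prove the results of Sections 4 and 5. Besides elementary linear algebra, we use the following published results.

**Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). Any $m\ge1$ real polynomials in $q$ variables, of degree at most $D\ge1$, realize at most $(8eDm)^q$ sign vectors in $\{-1,0,1\}^m$.

**Hanson–Wright inequality** (Rudelson & Vershynin, 2013). Let $\boldsymbol\varepsilon$ have independent centered entries with $\mathbb E\exp(\varepsilon_i^2/(K\sigma)^2)\le2$. For a fixed matrix $B$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\boldsymbol\varepsilon^\top B\boldsymbol\varepsilon-\mathbb E\,\boldsymbol\varepsilon^\top B\boldsymbol\varepsilon|\le C\sigma^2\big(\|B\|_F\sqrt t+\|B\|\,t\big).$$

**Donsker–Varadhan inequality.** For probability measures $\mu,\nu$ and a function $V\ge0$, we have $\mathbb E_\mu V\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^V$.

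## B Auxiliary Results

For a matrix $G\succeq0$, let $\operatorname{df}(G)=\operatorname{tr}\big(G(G+\lambda I)^{-1}\big)$.

**Lemma B.1 (Degrees of freedom).** *Let $w_1,\dots,w_n\in\mathbb R^p$ be i.i.d. with $\mathbb Ew_1w_1^\top\preceq I$, and let $G=(w_i^\top w_j)_{i,j}$. Let $0<u<\min\{n,p\}$ and $\lambda=(n-u)(p-u)/u$. For every integer $k\ge1$,*
$$P(\operatorname{df}(G)\ge u+k)\le\exp\Big(-\frac{k^2}{n-u}\Big).$$

*Proof.* Call the event $\mathcal A$. Since $\operatorname{df}(G)<n$, we may assume $k<n-u$. For $J\subseteq[n]:=\{1,\dots,n\}$, let $G_J$ be the principal submatrix, and set
$$S_J=\sum_{j\in J}w_jw_j^\top,\qquad D_J=\det(G_J+\lambda I)=\lambda^{|J|-p}\det(S_J+\lambda I).$$

**Step 1: An upper bound in expectation.** For $i\notin J$,
$$\frac{D_{J\cup\{i\}}}{D_J}=\lambda+\lambda\,w_i^\top(S_J+\lambda I)^{-1}w_i .$$
Given $(w_j)_{j\in J}$, this ratio has mean at most
$$\lambda+\lambda\operatorname{tr}(S_J+\lambda I)^{-1}=\lambda+p-\operatorname{df}(S_J).$$

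By interlacing, adding one vector increases $\operatorname{df}(S_J)$ by at most $1$. Also $\operatorname{df}(S_{[n]})=\operatorname{df}(G)$. On $\mathcal A$, every $J$ with $|J|\ge n-k$ therefore has $\operatorname{df}(S_J)\ge u$.

Given $|J|=n-k$, add the missing indices one at a time to get $J=J_0\subset\dots\subset J_k=[n]$. Conditioning successively gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{D_{[n]}}{D_J}\Big]\le\mathbb E\prod_{l=0}^{k-1}\mathbf 1\{\operatorname{df}(S_{J_l})\ge u\}\frac{D_{J_{l+1}}}{D_{J_l}}\le(\lambda+p-u)^k=\Big(\frac{n\lambda}{n-u}\Big)^k.\tag{2}$$

**Step 2: A pointwise lower bound.** Let $R=(G+\lambda I)^{-1}$. By Jacobi's identity, $D_J/D_{[n]}=\det R_{J^c}$. The sum of these minors over $|J|=n-k$ is the $k$-th elementary symmetric polynomial of the eigenvalues of $R$. By Maclaurin's inequality, their average is at most $(\operatorname{tr}R/n)^k$.

On $\mathcal A$ we have $\lambda\operatorname{tr}R=n-\operatorname{df}(G)\le n-u-k$. Convexity of $z\mapsto1/z$ thus gives, on $\mathcal A$,
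$$\binom nk^{-1}\sum_{|J|=n-k}\frac{D_{[n]}}{D_J}\ \ge\ \Big(\frac{n\lambda}{n-u-k}\Big)^k .$$
Comparing with (2) yields $P(\mathcal A)\le(1-k/(n-u))^k\le e^{-k^2/(n-u)}$. ∎

**Lemma B.2 (Noise).** *Assume (NOI) and condition on the inputs. Fix $0\preceq B\preceq I_n$, $t\ge1$ and $\eta\in(0,1]$. With probability at least $1-2e^{-t}$,*
$$\boldsymbol\varepsilon^\top B\boldsymbol\varepsilon\ge\sigma^2\big((1-\eta)\operatorname{tr}B-Ct/\eta\big).$$
*Moreover, $\|\boldsymbol\varepsilon\|^2\le K^2\sigma^2(n+t)$ with probability at least $1-e^{-t}$.*

*Proof.* The quadratic form has mean at least $\sigma^2\operatorname{tr}B$, and $\|B\|_F^2\le\operatorname{tr}B$. The first claim follows from the Hanson–Wright inequality and
$$C\sqrt{t\operatorname{tr}B}\le\eta\operatorname{tr}B+C^2t/(4\eta).$$
The second follows from Markov's inequality, since $\mathbb E\exp(\|\boldsymbol\varepsilon\|^2/(K\sigma)^2)\le2^n$. ∎

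**Lemma B.3 (Covering).** *Assume (NET). Fix $N\ge\max\{p,2\}$ inputs, and let $Z_\omega\in\mathbb R^{N\times p}$ be their feature matrix. Let $M_\omega$ be obtained from $Z_\omega$ and constant matrices by a fixed formula using sums, products, transposes and pseudoinverses, with all dimensions at most $N$. Suppose that the entries of $M_\omega$ always lie in $[-1,1]$.*

*Then there is a set $\Omega\subset\mathbb R^q$ with $|\Omega|\le(NU)^{CqL}$ such that each $M_\omega$ is entrywise within $N^{-4}$ of $M_{\omega'}$ for some $\omega'\in\Omega$. Here $C$ depends only on the length of the formula.*

*Proof.* Call a matrix function *tame* if $\mathbb R^q$ can be partitioned into $(NU)^{O(qL)}$ cells with the following property. On each cell, the function is a polynomial matrix divided by a scalar polynomial without zeros on that cell, and all degrees are $(NU)^{O(1)}$.

**Step 1: The feature matrix is tame.** We follow Bartlett et al. (1998). Suppose that on some cell the outputs of the first $l-1$ layers, at all $N$ inputs, are polynomials in $\omega$ of degree at most $l-1$. The preactivations of layer $l$ are then at most $NU$ polynomials of degree at most $l$.

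Their signs split the cell into at most $(8eLNU)^q$ parts. On each part, the outputs of layer $l$ are polynomials of degree at most $l$. Induction over the layers and $L\le U$ prove the claim.

**Step 2: The operations preserve tameness.** For sums and products, take the common refinement of the two partitions. Transposes are immediate.

For a pseudoinverse, the scalar denominator factors out, so consider a polynomial matrix $A$ with $m$ rows. Write $\det(zI-AA^\top)=\sum_{j=0}^ma_jz^{m-j}$, and split each cell into at most $N+1$ parts according to $r=\operatorname{rank}A$. If $r=0$, then $A^+=0$. Otherwise $a_r\ne0$, and the Cayley–Hamilton theorem on the range of $A$ gives the formula of Decell (1965):
$$A^+=-a_r^{-1}A^\top\sum_{j=0}^{r-1}a_j(AA^\top)^{r-1-j}.$$
The degrees grow by a factor $O(N)$. Hence $M_\omega$ is tame.

**Step 3: Discretization.** On a cell, write the entries of $M_\omega$ as $m_{ij}/m_0$. Split the cell according to the signs of $m_0$ and of all polynomials $m_{ij}-lN^{-4}m_0$ with integer $|l|\le N^4$. This gives $(NU)^{O(q)}$ parts. Within each part, every entry varies by at most $N^{-4}$. Choose one point from each nonempty part. ∎

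## C Proofs for Section 4

### Proof of Theorem 2

Let $\tau=n-u$ and $t=C_0h\ge1$, where the absolute constant $C_0$ is chosen at the end. If $t>\tau$, both right-hand sides are negative for large $C$. We therefore assume $t\le\tau$. The range of $u$ implies $1/n\le\lambda\le np$.

We prove (I) and (II) together. For (I), let $H_\omega=I_n$. For (II), let $H_\omega$ be the orthogonal projection onto the column space of the training feature matrix. Set
$$\mathcal L(\omega,\beta)=\|H_\omega(\boldsymbol y-f_{\omega,\beta}(X))\|^2 .$$
This is $\mathrm{RSS}_n$ in the first case and $\mathrm{GAP}$ in the second. It suffices to show that, with probability at least $1-\delta/2$,
$$\mathcal L(\omega,\beta)+\lambda\,\mathcal E(f_{\omega,\beta})\ge\sigma^2\big(\operatorname{tr}H_\omega-u-C_2\sqrt{\tau t}\big)\quad\text{for all }\omega,\beta.\tag{3}$$

In the manner of Vapnik & Chervonenkis (1971), add independent ghost inputs $x_{n+1},\dots,x_N$, where $N=n^2p$. Let $Z_\omega$ be the feature matrix of all $N$ inputs, and let $E=(I_n\ \ 0)\in\mathbb R^{n\times N}$. Define
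$$\Pi_\omega=Z_\omega Z_\omega^+,\qquad G_\omega=N\,E\Pi_\omega E^\top .$$
We apply Lemma B.3 twice, and write $Q=(NU)^{CqL}$ for a common bound on the sizes of the two covers.

**Step 1: Uniform control of the design.** We claim that, with probability at least $1-2Qe^{-t}$,
$$\operatorname{df}(G_\omega)\le u+\sqrt{\tau t}+2\quad\text{for all }\omega.\tag{4}$$

Condition on $x_1,\dots,x_N$, and cover the matrices $\Pi_\omega$ using Lemma B.3. Draw indices $i_1,\dots,i_n$ independently and uniformly from $[N]$.

A matrix $\Pi$ in the cover can be written as $OO^\top$ with $O\in\mathbb R^{N\times p}$ and $O^\top O\preceq I$. The vectors $w_j=\sqrt N\,O^\top e_{i_j}$ are i.i.d. with second moment $O^\top O$. Their Gram matrix is $N(\Pi_{i_ji_l})_{j,l}$. Apply Lemma B.1 with $k=\lceil\sqrt{\tau t}\rceil$ and take a union bound. Except with probability $Qe^{-t}$, all these Gram matrices have $\operatorname{df}\le u+\sqrt{\tau t}+1$.

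Passing from the cover to an arbitrary $\omega$ changes the Gram matrix by at most $nN^{-3}$ in operator norm. The function $z\mapsto z/(z+\lambda)$ is $1/\lambda$-Lipschitz on $[0,\infty)$. By Weyl's inequality, $\operatorname{df}$ thus changes by at most $n^2N^{-3}/\lambda\le1$.

Now integrate over the inputs. The indices are distinct with probability at least $1/2$. By exchangeability of the inputs, every tuple of distinct indices has the same failure probability as $(1,\dots,n)$. This proves the claim.

**Step 2: Reduction to a quadratic form in the noise.** Fix $\omega,\beta$, and drop the index $\omega$. Define $v\in\mathbb R^N$ by $Ev=Hf^*(X)$ and $v_i=f^*(x_i)$ for $i>n$. Let
$$g=Z\beta-v,\qquad \xi=E(I-\Pi)v,\qquad W=\sqrt N\,E\Pi,\qquad b=g/\sqrt N .$$
Then $WW^\top=G$, $HW=W$, $H\xi=\xi$ and $Eg=Wb-\xi$. Hence
$$H(\boldsymbol y-f(X))=H\boldsymbol\varepsilon-Eg=H(\boldsymbol\varepsilon+\xi)-Wb.\tag{5}$$

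For any $z$, the minimum of $\|z-Wb\|^2+\lambda\|b\|^2$ over $b$ is $\lambda z^\top(G+\lambda I)^{-1}z$. Therefore
$$\mathcal L+\frac\lambda N\|g\|^2\ge(\boldsymbol\varepsilon+\xi)^\top A(\boldsymbol\varepsilon+\xi),\qquad A:=\lambda H(G+\lambda I)^{-1}H=H-G(G+\lambda I)^{-1}.$$

To remove the shift $\xi$, set
$$B=A-A\xi\,(\xi^\top A\xi)^+\,\xi^\top A .$$
Then $0\preceq B\preceq A\preceq I$ and $B\xi=0$, and $A-B$ has rank at most one. Consequently,
$$\mathcal L+\frac\lambda N\|g\|^2\ge\boldsymbol\varepsilon^\top B\boldsymbol\varepsilon,\qquad \operatorname{tr}B\ge\operatorname{tr}H-\operatorname{df}(G)-1.\tag{6}$$
The matrix $B=B_\omega$ depends on neither $\beta$ nor the noise.

**Step 3: Uniform control of the noise.** Condition on all $N$ inputs. In case (II) we have $H_\omega=G_\omega G_\omega^+$, so in both cases Lemma B.3 applies to $B_\omega$.

Apply Lemma B.2 with $\eta=\sqrt{t/\tau}$ to every matrix in the cover. Also use its bound $\|\boldsymbol\varepsilon\|^2\le2K^2\sigma^2n$, which applies because $t\le n$. Passing from the cover to an arbitrary $\omega$ changes the trace by at most $1$. It changes the quadratic form by at most $nN^{-4}\|\boldsymbol\varepsilon\|^2\le C\sigma^2$. Thus, except with probability $3Qe^{-t}$,
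$$\boldsymbol\varepsilon^\top B_\omega\boldsymbol\varepsilon\ge\sigma^2\big((1-\eta)\operatorname{tr}B_\omega-C\sqrt{\tau t}\big)\quad\text{for all }\omega .$$

Combine this with (4) and (6), using $\eta(\operatorname{tr}H_\omega-u)\le\eta\tau=\sqrt{\tau t}$. Except with probability $5Qe^{-t}$, we obtain
$$\mathcal L+\frac\lambda N\|g\|^2\ge\sigma^2\big(\operatorname{tr}H_\omega-u-C_1\sqrt{\tau t}\big)\quad\text{for all }\omega,\beta.\tag{7}$$

**Step 4: Removing the ghost inputs.** Fix a training sample for which $\|\boldsymbol\varepsilon\|^2\le2K^2\sigma^2n$ and (3) fails. Fix a network $f$ that violates (3). This choice does not depend on the ghost inputs, and both $\mathcal L$ and $\lambda\mathcal E(f)$ are at most $\sigma^2n$.

For $i>n$ we have $g_i=f(x_i)-f^*(x_i)$. By Markov's inequality, with probability at least $1/(n+1)$ over the ghost inputs,
$$\frac1N\sum_{i>n}g_i^2\le\Big(1+\frac1n\Big)\mathcal E(f).$$
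By (5), the remaining coordinates satisfy $\|Eg\|^2\le2\|\boldsymbol\varepsilon\|^2+2\mathcal L\le C\sigma^2n$. Since $\lambda/N\le1/n$, on this event
$$\mathcal L+\frac\lambda N\|g\|^2\le\mathcal L+\lambda\,\mathcal E(f)+C\sigma^2 .$$

As $\sqrt{\tau t}\ge1$, this violates (7) if $C_2-C_1$ is a large enough constant. By Fubini's theorem, (3) therefore fails with probability at most
$$e^{-t}+5(n+1)Qe^{-t}.$$
Finally, $NU\le(nU)^3$, so this is at most $\delta/2$ for a large enough $C_0$. ∎

### Proof of Corollary 3

Let $C_*\ge1$ be the constant in Theorem 2.

(a) Choose $u=\min\{n,p\}-s$. Then $\lambda=s(|n-p|+s)/u$ and $n-u=s+(n-p)_+\le2s/\eta$. For a fully fitted network, either (I) or (II) gives
$$\lambda\,\mathcal E(f)\ge\sigma^2\big(s-C_*\sqrt{2sh/\eta}\big).$$
If $s\ge2C_*^2h/\eta^3$, the right-hand side is at least $(1-\eta)\sigma^2s$. Now divide by $\lambda$.

(b) Fix a constant $M$ with $M-1-C_*\sqrt M\ge2$, and choose $u=n-Mk$. For $k\le n/(2M)$, this choice is admissible and
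$$\lambda\le 2M(M+1)k^2/n .$$
The right-hand side of (I) is at least $2\sigma^2k$. So is that of (II) when $r(\omega)\ge n-k$. In both cases $\lambda\,\mathcal E(f)\ge\sigma^2k$, which proves the claim. ∎

### Proof of Proposition 5

**Step 1: A fixed feature map.** Let $\tau=n-u$ and
$$Y_\omega=\sigma^{-2}\inf_\beta\big[\mathrm{RSS}_n(f_{\omega,\beta})+\lambda\,\mathcal E(f_{\omega,\beta})\big].$$
Fix $\omega$. Let $w(x)\in\mathbb R^p$ list an $L^2$-orthonormal basis of the span of the features, padded with zeros. Then $f_{\omega,\beta}-f^*=b^\top w-\zeta$, where $\zeta$ is orthogonal to this span and does not depend on $\beta$. In particular, $\mathcal E(f_{\omega,\beta})\ge\|b\|^2$.

Let $W$ have rows $w(x_i)^\top$. The ridge calculation leading to (6) applies with $H=I$ and $\xi=\zeta(X)$. It gives a matrix $0\preceq B\preceq I$, depending only on the inputs, such that almost surely
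$$\sigma^2Y_\omega\ge\boldsymbol\varepsilon^\top B\boldsymbol\varepsilon,\qquad\operatorname{tr}B\ge n-\operatorname{df}(WW^\top)-1.$$
For $1\le t\le\tau$, Lemmas B.1 and B.2 now yield
$$P\big(Y_\omega<\tau-C\sqrt{\tau t}\big)\le3e^{-t}.$$
For all other $t\ge0$, this bound is trivial when $C\ge1$. Hence $V_\omega=(\tau-Y_\omega)_+^2/(C^2\tau)$ satisfies $\mathbb Ee^{V_\omega/2}\le4$.

**Step 2: Change of measure.** As in Xu & Raginsky (2017), compare the joint law of $\hat\omega$ and the sample with the product of their marginals. The Donsker–Varadhan inequality gives $\mathbb EV_{\hat\omega}\le2(\mathcal I+\log4)$. By Jensen's inequality,
$$\mathbb EY_{\hat\omega}\ge\tau-C\sqrt{2\tau(\mathcal I+\log4)}.$$
This proves the first claim, with some constant $C_*\ge1$.

For the second claim, take $\tau=4C_*^2(\mathcal I+1)$. If $\tau>n/2$, there is nothing to prove. Otherwise $\lambda\le2\tau^2/n$ and $\lambda R\ge\tau/2$, so $\tau\ge n/(4R)$. ∎

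## D Proofs for Section 5

**Lemma D.1.** *Let $v:\mathbb R\to\mathbb R$ be bounded and Lipschitz, and let $Y\sim\mathcal N(0,1)$. For all $s\in\mathbb R$ and $\eta>0$,*
$$v(s)^2\le\big(1+2\eta e^{s^2/2}\big)\;\mathbb E\big[v(Y)^2+\eta^{-1}v'(Y)^2\big].$$

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fubini's theorem gives
$$v(s)-\mathbb Ev(Y)=\int_{-\infty}^sv'\,\Phi-\int_s^\infty v'\,(1-\Phi).$$
By Cauchy–Schwarz, the square of this is at most $\kappa(s)\,\mathbb Ev'(Y)^2$, where
$$\kappa(s)=\int_{-\infty}^s\frac{\Phi^2}\varphi+\int_s^\infty\frac{(1-\Phi)^2}\varphi .$$

The function $\kappa$ is even. On $[0,\infty)$ we have $1-\Phi\le\sqrt{\pi/2}\,\varphi$, and $\int_0^\infty(1-\Phi)=1/\sqrt{2\pi}$. Hence $\kappa(0)\le1$. For $s\ge0$,
$$\kappa'(s)=\frac{2\Phi(s)-1}{\varphi(s)}\le2se^{s^2/2}.$$
It follows that $\kappa(s)\le2e^{s^2/2}$. Finally, apply Cauchy–Schwarz to the two terms in
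$$|v(s)|\le(\mathbb Ev(Y)^2)^{1/2}+(\eta\kappa(s))^{1/2}\big(\eta^{-1}\mathbb Ev'(Y)^2\big)^{1/2}.\qquad∎$$

### Proof of Theorem 6

**Step 1: Preparation.** Replace each $f$ by $(f-f^*)/\sigma$ and each $y_i$ by $\varepsilon_i/\sigma$. We may then assume that $f^*=0$, that $\sigma=1$, and that the labels are standard normal and independent of the inputs.

The claim is trivial if $n\ell<64k^2$. Otherwise, set
$$T^2=2\log\frac{n\ell}{64k^2},\qquad\theta=\frac{ak}\ell,\qquad\eta=\frac{4\theta k}n,$$
so that $2\eta e^{T^2/2}=a/8$. The functions that violate the conclusion form the deterministic class
$$\mathcal G=\{f\in\mathcal F:\ P_x(f(x)^2\le T^2)>e^{-a/8}\},$$
which we may assume to be nonempty. Define
$$F_m=\inf_{f\in\mathcal G}\mathrm{RSS}_m(f),\qquad M_m=\mathbb Ee^{-\theta F_m}\in(0,1].$$
Since $\mathcal G\subseteq\mathcal F$, condition (LIF) implies
$$M_{n+k}\le e^{-ak}+e^{-\theta\ell}=2e^{-ak}.\tag{8}$$

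**Step 2: One label has little influence.** Let $m>n$, and regard $v=e^{-\theta F_m/2}$ as a function of the $m$ labels. The quantity $\sqrt{F_m}$ is the Euclidean distance from the label vector to a set determined by the inputs, so it is 1-Lipschitz. Hence $v$ is bounded and Lipschitz, and almost everywhere
$$\|\nabla v\|^2\le\theta^2F_mv^2=\theta\,v^2\log(1/v^2).$$

The function $v$ is symmetric in the $m$ samples, and $z\mapsto z\log(1/z)$ is concave. Therefore
$$\eta^{-1}\,\mathbb E(\partial_{y_m}v)^2=\frac{\mathbb E\|\nabla v\|^2}{\eta m}\le\frac{M_m\log(1/M_m)}{4k}.\tag{9}$$

**Step 3: Removing one sample.** Fix the first $m-1$ samples and some $f\in\mathcal G$. For any $x_m$, the label $y_m=f(x_m)$ gives $F_m\le\mathrm{RSS}_{m-1}(f)$. Apply Lemma D.1 to $v$ as a function of $y_m$, at the point $s=f(x_m)$. Since $1+a/8\le e^{a/8}$, we get
$$e^{-\theta\,\mathrm{RSS}_{m-1}(f)}\,\mathbf 1\{f(x_m)^2\le T^2\}\le e^{a/8}\,\mathbb E_{y_m}\big[v^2+\eta^{-1}(\partial_{y_m}v)^2\big].$$

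The right-hand side does not depend on $f$. Integrate over $x_m$, using the definition of $\mathcal G$. Then take the supremum over $f\in\mathcal G$, and integrate over the first $m-1$ samples. With (9) and $1+z\le e^z$, this yields
$$M_{m-1}\le e^{a/4}M_m\Big(1+\frac{\log(1/M_m)}{4k}\Big)\le e^{a/4}M_m^{\,1-1/(4k)}.$$

**Step 4: Iteration.** Apply the last inequality for $m=n+1,\dots,n+k$. Since $(1-1/(4k))^k\ge3/4$ and $M_{n+k}\le1$, (8) gives
$$M_n\le e^{ak/4}M_{n+k}^{3/4}\le2e^{-ak/2}.$$
By Markov's inequality,
$$P(F_n\le\ell/4)\le e^{\theta\ell/4}M_n\le2e^{-ak/4}.$$
Outside this event, no function with $\mathrm{RSS}_n\le\ell/4$ belongs to $\mathcal G$. ∎

### Proof of Corollary 7

Let $a=8\max\{1,\log(1/\alpha)\}$. We will choose $\theta\ge1$ depending only on $a$, and set $c_\alpha=1/(64\theta)$. The claim is trivial unless $n\ge64\theta k$, so assume this. Then $N:=n+k$ satisfies $N\le2n$ and $\theta\le N^2/4$. The definition of $k$ gives $N-p-1\ge k/2$.

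Condition on $N$ inputs. Let $B_\omega$ be the projection onto the orthogonal complement of the columns of $Z_\omega$ and the vector $(f^*(x_i))_{i\le N}$. Its rank is at least $k/2$, and
$$\mathrm{RSS}_N(f_{\omega,\beta})\ge\boldsymbol\varepsilon^\top B_\omega\boldsymbol\varepsilon,$$
where now $\boldsymbol\varepsilon\in\mathbb R^N$.

By Lemma B.3, at most $e^{Ck}$ of these projections approximate all of them within $N^{-3}$ in operator norm. For each projection $B$ in this cover,
$$\mathbb E\exp\Big(-\frac\theta{\sigma^2}\boldsymbol\varepsilon^\top(B-N^{-3}I)\boldsymbol\varepsilon\Big)=\det\big((1-2\theta N^{-3})I+2\theta B\big)^{-1/2}\le2\,\theta^{-k/4}.$$

Take $\ell=k/\theta$. Markov's inequality and a union bound give
$$P\Big(\inf_{\omega,\beta}\mathrm{RSS}_N(f_{\omega,\beta})\le\sigma^2\ell\Big)\le2e^{(C+1)k}\theta^{-k/4}.$$
For $\theta$ large enough, this is at most $e^{-ak}$, so (LIF) holds. Theorem 6 now proves the claim, because $n\ell/(64k^2)=c_\alpha n/k$, $e^{-a/8}\le\alpha$ and $2e^{-ak/4}\le e^{-k}\le\delta$. ∎
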